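# Sets of Directions That Admit Universal Bases and Greedy Algorithms for Anisotropic Classes in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov proved that one orthonormal basis, with the greedy algorithm, gives the optimal order of $m$-term approximation for periodic anisotropic Hölder–Nikol'skii classes whose smoothness is measured along the coordinate axes. We let the axes range over an arbitrary closed spanning set $\Omega$ of directions in $\mathbf R^d$. For every $d$ we determine the sets for which his estimates persist, uniformly in the axes (with the natural determinant factor) and locally uniformly in the smoothness.

The answer depends on a geometric index $\gamma(\Omega)\in[0,1]$. Consider all classes with integrability $1<q<\infty$ and mean smoothness above $(1/q-1/p)_+$. An orthonormal basis that is universal for them in all $L_p$, $2\le p<\infty$, exists if and only if $\gamma(\Omega)\ge1/2$. An orthonormal basis whose greedy algorithm gives the same order in all $L_p$, $1<p<\infty$, exists if and only if $\gamma(\Omega)=1$. The last condition holds for every finite set, and for the set of all directions with coordinates $0,\pm2^k$.

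## 1. Introduction

This paper concerns the choice of one basis for approximating a function when neither the orders nor the directions of its smoothness are known. We begin with the definitions and the known case.

Let $L_p$ be the complex space $L_p(\mathbf T^d)$ with normalized measure, and let $\mathbf O$ be the set of orthonormal bases of $L_2$. For $\Phi\in\mathbf O$ denote by $\sigma_m(f,\Phi)_p$ the error of best $m$-term approximation in $L_p$, and put
$$\sigma_m(F,\Phi)_p:=\sup_{f\in F}\sigma_m(f,\Phi)_p,\qquad \sigma_m(F,\mathbf O)_p:=\inf_{\Phi\in\mathbf O}\sigma_m(F,\Phi)_p .$$
The greedy approximant $G_m^p(f,\Phi)$ is the sum of the $m$ terms $\langle f,\varphi\rangle\varphi$ with the largest $L_p$-norms. Ties are resolved arbitrarily.

A *frame* is a system $V=(v_1,\dots,v_d)$ of linearly independent unit vectors. We write $|V|:=|\det V|$. For $R\in(0,\infty)^d$ the class $NH_q^R(V)$ consists of the functions satisfying
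$$\|f\|_q\le1,\qquad \|\Delta^{l_j}_{tv_j}f\|_q\le|t|^{R_j},\qquad l_j:=[R_j]+1,\quad j=1,\dots,d.$$
Put $g(R):=(\sum_jR_j^{-1})^{-1}$. For the coordinate frame we omit $V$.

Temlyakov [11] proved that for $1<q<\infty$ and $g(R)>(1/q-1/p)_+$,
$$\sigma_m(NH_q^R,U^d)_p\asymp\sigma_m(NH_q^R,\mathbf O)_p\asymp m^{-g(R)},\qquad 2\le p<\infty,\tag{1.1}$$
$$\sup_{f\in NH_q^R}\|f-G_m^p(f,U^d)\|_p\asymp m^{-g(R)},\qquad 1<p<\infty.\tag{1.2}$$
Here $U^d$ is a tensor product basis of shifted Dirichlet kernels. It does not depend on $R$, and in this sense it is universal.

Later results on unknown anisotropy include adaptive dyadic partitions [2], hyperbolic wavelet characterizations [9], and universal sampling recovery [1]. These works also keep the coordinate axes, and for $U^d$ the restriction is essential. Take $d=2$, $v_{1,2}=(1,\pm1)/\sqrt2$ and $R_1<R_2$. The function $c2^{-nR_1}e^{i2^n(x_1+x_2)}$ belongs to $NH_q^R(V)$ and has $4^n$ coefficients of equal modulus. So $U^2$ gives no better than $m^{-R_1/2}$, whereas $g(R)>R_1/2$.

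Nonredundant directional systems, such as brushlets [7], [8] and directionlets [12], have been designed for oriented structures. We ask exactly which sets of directions a single basis can serve with the accuracy of (1.1) and (1.2).

Fix a closed set $\Omega\subset S^{d-1}$ that spans $\mathbf R^d$. From now on all frames consist of vectors from $\Omega$.

**Definition 1.1.** Let $\mu\ge1$. A basis $\Phi\in\mathbf O$ has property $(\mathrm U_\mu)$ if
$$\sigma_m(NH_q^R(V),\Phi)_p\le C(|V|m)^{-g(R)}\tag{1.3}$$
whenever $1<q<\infty$, $2\le p<\infty$ and $g(R)>\mu(1/q-1/p)_+$. It has property (G) if
$$\sup_{f\in NH_q^R(V)}\|f-G_m^p(f,\Phi)\|_p\le C(|V|m)^{-g(R)}\tag{1.4}$$
whenever $1<q,p<\infty$ and $g(R)>(1/q-1/p)_+$. In both cases $C$ is independent of $m\ge1$ and $V$, and for fixed $p,q$ it is locally bounded in $R$.

For $|V|m\ge1$ no orthonormal basis improves the order in (1.3), even on a single class (Theorem 4.1). Thus $(\mathrm U_1)$ means universality in the whole range of (1.1), and (G) extends the upper estimate in (1.2).

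A *box* is a set
$$K=\{\xi\in\mathbf R^d:|\xi\cdot v_j|\le n_j,\ j=1,\dots,d\},$$
where $V$ is a frame and $n_j\ge1$. It contains the unit ball and has volume $|K|=2^dn_1\cdots n_d/|V|$.

**Definition 1.2.** Let
$$w(\xi):=\min_V|V|^{-1}\prod_{j=1}^d(1+|\xi\cdot v_j|).$$
The *index* $\gamma(\Omega)$ is the supremum of those $\gamma\in[0,1]$ for which
$$\int_Kw(\xi)^{-\gamma}\,d\xi\le C_\gamma|K|^{1-\gamma}\quad\text{for all boxes }K.\tag{1.5}$$

By the Hölder inequality, (1.5) holds for all $0\le\gamma<\gamma(\Omega)$. Our main results are the following two criteria, valid for every $d$ and every $\Omega$:
$$\text{some }\Phi\in\mathbf O\text{ has property }(\mathrm U_\mu)\iff\gamma(\Omega)\ge\frac1{1+\mu},\tag{1.6}$$
$$\text{some }\Phi\in\mathbf O\text{ has property (G)}\iff\gamma(\Omega)=1.\tag{1.7}$$

In Section 2 we construct a basis $\Psi$ of trigonometric polynomials that depends only on $\Omega$. The main difficulty is that the natural frequency cells are polytopes with arbitrary, possibly irrational, faces. In Section 3 we prove that $\Psi$ gives the positive halves of (1.6) and (1.7). In Section 4 we prove the converse statements.

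Section 5 describes the condition $\gamma(\Omega)=1$ by covering numbers. It holds for all finite sets, so the coordinate case gives the upper estimates of [11] with $\Psi$ in place of $U^d$. It also holds for an infinite lacunary set in each dimension $d\ge2$. The two criteria are different: some sets admit a universal basis but no basis with property (G). In $\mathbf R^3$, one geometrically convergent sequence of directions can already rule out universality.

**Remark 1.1.** The criteria refer to the whole ranges of parameters in Definition 1.1. The converse statements use the uniformity over all frames, including nearly degenerate ones. We do not claim that $\Psi$ is a Schauder basis of $L_p$ for $p\ne2$.

We write $a\ll b$ for $a\le Cb$, and $a\asymp b$ for $a\ll b\ll a$. Constants may depend on $d$, $\Omega$, the fixed exponents and the constants in the hypotheses. Their dependence on $R$ is locally bounded. They never depend on frames, boxes or $m$. By $\mathcal T(S)$ we denote the polynomials with frequencies in $S\cap\mathbf Z^d$, and by $\Pi_S$ the orthogonal projection onto $\mathcal T(S)$. For a subset $A$ of a basis put $\pi_Af:=\sum_{\varphi\in A}\langle f,\varphi\rangle\varphi$. Finally, $p':=p/(p-1)$.

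## 2. Construction of the Basis

A *brick* is a set $B=\prod_{i=1}^d\{0,\dots,b_i-1\}$ whose sides $b_i$ are powers of two. Put $D_B:=\operatorname{diag}(b_1,\dots,b_d)$.

One-point subsets of $\mathbf Z^d$ have *depth* $0$. A set has depth at most $r+1$ if it equals $T(D_BQ+B)$, where $Q$ has depth at most $r$, $B$ is a brick, and $T:\mathbf Z^d\to\mathbf Z^d$ is an injective affine map. Injective affine maps do not increase depth. The first lemma iterates the construction of the blocks of $U^d$.

**Lemma 2.1.** *If $Q$ has depth at most $r$, then $\mathcal T(Q)$ has an orthonormal basis $\Psi_Q$ such that for all $1<p<\infty$*
$$\Big\|\sum_{\psi\in\Psi_Q}c_\psi\psi\Big\|_p\le C(p,d)^r(\#Q)^{1/2-1/p}\|c\|_{\ell_p}.$$

**Proof.** A change of frequencies $k\mapsto Ak+a$ with $\det A\neq0$ takes $f(x)$ to $e^{ia\cdot x}f(A^*x)$. This preserves all $L_p$-norms. So it suffices to pass from $Q$ to $D_BQ+B$.

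Let $\mathcal Y:=2\pi D_B^{-1}B$ and $u_y(x):=(\#B)^{-1/2}\sum_{k\in B}e^{ik\cdot(x-y)}$, $y\in\mathcal Y$. These functions form an orthonormal basis of $\mathcal T(B)$. The Marcinkiewicz theorem [13, Ch. X], applied in each variable, states that
$$\|t\|_p^p\asymp(\#B)^{-1}\sum_{z\in\mathcal Y}|t(x+z)|^p,\qquad t\in\mathcal T(B),\quad x\in\mathbf T^d.\tag{2.1}$$
In particular, $\|\sum a_yu_y\|_p^p\asymp(\#B)^{p/2-1}\sum|a_y|^p$.

The products $\psi(D_Bx)u_y(x)$, $\psi\in\Psi_Q$, form an orthonormal basis of $\mathcal T(D_BQ+B)$. A combination of them has the form $f(x)=\sum_yf_y(D_Bx)u_y(x)$ with $f_y\in\mathcal T(Q)$. The factors $f_y(D_Bx)$ are invariant under shifts by $z\in\mathcal Y$. Hence (2.1) gives
$$(\#B)^{-1}\sum_{z\in\mathcal Y}|f(x+z)|^p\ll(\#B)^{p/2-1}\sum_y|f_y(D_Bx)|^p.$$
Integrate in $x$ and apply the induction hypothesis to each $f_y$. ∎

**Lemma 2.2.** *Let a symmetric convex body $E$ contain $d$ linearly independent integer vectors. Then the integer points of any translate of $E$ lie in a set $T(B)$, where $T$ is an affine bijection of $\mathbf Z^d$ and $B$ is a brick with $\#B\ll|E|$.*

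**Proof.** The successive minima of $E$ satisfy $\lambda_i\le1$. By Minkowski's second theorem, $\lambda_1\cdots\lambda_d|E|\asymp1$. By Mahler's theorem, $\mathbf Z^d$ has a basis with $u_i\in C\lambda_iE$ (see [10, S.3.5] for both). A determinant of $d$ vectors from $E$ is $\ll|E|$. So by Cramer's rule the $i$th coordinate of a point of $E$ in this basis is $\ll1/\lambda_i$. Take $b_i\asymp1/\lambda_i$. ∎

We say that $S\subset\mathbf Z^d$ has *type* $(F,N)$ if two conditions hold. First, $S$ is the set of integer solutions of at most $F$ real linear inequalities, strict or not. Second, $S\subset T(B)$ for an affine bijection $T$ of $\mathbf Z^d$ and a brick with $\#B\le N$.

**Lemma 2.3.** *A set of type $(F,N)$ can be partitioned into sets $Q$, carrying labels $j(Q)\in\{0,1,\dots\}$, with the following properties. At most $\exp(C\log^2(j+2))$ sets have label $j$. Each of them has at most $C2^{-j}N$ points and depth at most $C\log(j+2)$. Here $C=C(d,F)$.*

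**Proof.** We first describe one reduction step. We may assume that $S\subset B$. If $S=B$, then $S$ has depth at most one, and we stop.

Otherwise let $B_j$ and $G_j$ be the bricks with sides $\max(1,2^{-j}b_i)$ and $\min(b_i,2^j)$ respectively, and let $D_j:=D_{B_j}$. The *$j$-tiles* $D_jz+B_j$, $z\in G_j$, form nested partitions of $B$. They are points when $j\ge\log_2N$. Thus $S$ is the disjoint union of those $(j+1)$-tiles, $0\le j<\log_2N$, which lie in $S$ while their parents do not.

Such a tile is $D_jz+e+B_{j+1}$, where $z$ indexes the parent and $e$ takes at most $2^d$ values. Sort these tiles by $j$, by $e$, and by the first defining inequality that fails somewhere on the parent. There are at most $2^dF$ groups for each $j$.

Let $S'$ be the set of $z$ occurring in one group. The union of the tiles of this group is
$$D_{j+1}T'(S')+B_{j+1},\qquad T'z:=D_{j+1}^{-1}(D_jz+e),\tag{2.2}$$
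and $T'$ is an injective affine map of $\mathbf Z^d$. Containment of a translate of a fixed finite set in a half-space is one linear inequality for the translation vector. Therefore $S'$ is defined by at most $2F$ inequalities. The condition $z\in G_j$ is automatic, since $S\subset B$.

Let $a\cdot x=\alpha$ be the boundary hyperplane of the failing inequality, and let $\beta_i$ be the sides of $B_j$. The inequality holds at some points of the parent and fails at others. Hence
$$|a\cdot D_jz-\alpha|\le\sum_i|a_i|(\beta_i-1)\le d\max_{i:\beta_i>1}|a_i|\beta_i,$$
and the maximum is positive. Suppose it is attained at $i=\nu$. The $\nu$th side of $G_j$ is $2^j$, and $S'$ lies in a translate of a body
$$\Big\{z:\ |z_i|\le\min(b_i,2^j)\ (i\ne\nu),\quad \Big|z_\nu-\sum_{i\ne\nu}c_iz_i\Big|\le d\Big\}.$$
This body has volume $\ll2^{-j}\#G_j$. It contains the integer vectors $e_\nu$ and $e_i+[c_i]e_\nu$, $i\neq\nu$. By Lemma 2.2, $S'$ has type $(2F,C2^{-j}\#G_j)$.

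In particular, the set (2.2) has at most $C2^{-j}N$ points. Since $\#G_j\le\min(2^{jd},N)$, we also have
$$2^{-j}\#G_j\le\min(2^{jd},N^{1-1/d}).\tag{2.3}$$
A partition of $S'$ into sets of depth at most $r$ gives a partition of (2.2) into equally many sets of depth at most $r+1$.

Now repeat the reduction for $S'$ and its descendants. The label is the value of $j$ at the first step, or $0$ if $S=B$. By (2.3), the sets of generation $s$ have type $(2^sF,N_s)$, where $N_1=C2^{jd}$ and $N_{s+1}=N_s^{1-1/(2d)}$, as long as $N_s$ exceeds a constant depending on $d$.

After $O(\log(j+2))$ generations $N_s$ is bounded, and we split the remaining sets into points. Before that, each set has at most $2^{d+s}F(1+\log_2N_s)\le(j+2)^C$ immediate descendants. This gives the bounds for the depth and the number of pieces. ∎

We next cut the frequency space into polytopes. The argument is the usual covering argument for slowly varying metrics [4, S.1.4]. Put
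$$E(\xi):=\{\eta:|\eta\cdot v|\le1+|\xi\cdot v|\ \text{for all }v\in\Omega\}.$$
Let $K(\xi)$ be the box with $n_j=1+|\xi\cdot v_j|$ for a frame attaining $w(\xi)$. The vectors $v_j/n_j$ maximize the modulus of the determinant among the vectors $v/(1+|\xi\cdot v|)$, $v\in\Omega$. So each of the latter is a combination of the $v_j/n_j$ with coefficients in $[-1,1]$. Consequently
$$E(\xi)\subset K(\xi)\subset dE(\xi),\qquad |E(\xi)|\asymp|K(\xi)|=2^dw(\xi).\tag{2.4}$$

**Lemma 2.4.** *There are parallelepipeds $P_1,P_2,\dots$ covering $\mathbf R^d$, disjoint convex bodies $O_i\subset P_i$, and numbers $w_i$ such that:*

(a) *$|O_i|\asymp|P_i|\asymp w_i\asymp w(\xi)$ for $\xi\in P_i$, and $P_i$ lies in a box of volume $\asymp w_i$;*

(b) *each $P_i$ meets a bounded number of the others;*

(c) *if $P_i$ meets a box $K$, then $P_i\subset15K$.*

**Proof.** Let $\vartheta(s):=\operatorname{sign}(s)\log(1+|s|)$, and consider the metric
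$$\varrho(\xi,\xi'):=\max_{v\in\Omega}|\vartheta(\xi\cdot v)-\vartheta(\xi'\cdot v)|.$$
Since $\vartheta'(s)=1/(1+|s|)$, the inequality $\varrho(\xi,\xi')\le t$ implies $\xi'-\xi\in(e^t-1)E(\xi)$ and $w(\xi')\le e^{dt}w(\xi)$. Conversely, $\xi'-\xi\in tE(\xi)$ with $t\le1/2$ implies $\varrho(\xi,\xi')\le2t$.

Take a maximal $1/(4d)$-separated set $\{\xi_i\}$ and put
$$w_i:=w(\xi_i),\qquad P_i:=\xi_i+\frac{K(\xi_i)}{2d},\qquad O_i:=\xi_i+\frac{E(\xi_i)}{20d}.$$
The $P_i$ cover $\mathbf R^d$ and the $O_i$ are disjoint. By (2.4), $P_i$ lies within distance $1$ of $\xi_i$. Also $P_i\subset2K(\xi_i)$. This proves (a).

If $P_j$ meets $P_i$, then $w_j\asymp w_i$ and $O_j\subset\xi_i+e^3E(\xi_i)$. Comparison of volumes gives (b).

If $\xi\in P_i\cap K$, then $\xi\in E(\xi)\subset2K$, and $P_i\subset\xi+(e^2-1)E(\xi)\subset15K$. ∎

By (a), (b) and Lemma 2.2, the integer points of $P_i\setminus\bigcup_{j<i}P_j$ split into boundedly many sets of type $(C,Cw_i)$. Apply Lemma 2.3 to each of them. We obtain a partition $\mathcal Q$ of $\mathbf Z^d$, and define
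$$\Psi:=\bigcup_{Q\in\mathcal Q}\Psi_Q\in\mathbf O.$$

A box $K$ contains the unit ball, so $15K$ has at most $N_K:=C_d|K|$ integer points. For $k\ge0$ let the *layer* $\Psi_k(K)$ be the union of those $\Psi_Q$ for which $Q$ meets $K$ and $2^{-k-1}N_K<\#Q\le2^{-k}N_K$. By (c), the layers together have at most $N_K$ elements, and their span contains $\mathcal T(K)$.

**Lemma 2.5.** *Let $0<\gamma<\gamma(\Omega)$, $\eta>0$ and $1<p,q<\infty$. Put $M:=2^{-k}N_K$ and $L:=2^{k(1-\gamma)}$. Then $\#\Psi_k(K)\ll LM$ and, with $\psi$ running over $\Psi_k(K)$,*
$$2^{-\eta k}M^{1/2-1/p}\ll\|\psi\|_p\ll2^{\eta k}M^{1/2-1/p},\tag{2.5}$$
$$\Big\|\sum c_\psi\psi\Big\|_p\ll2^{\eta k}L^{(1-2/p)_+}M^{1/2-1/p}\|c\|_{\ell_p},\tag{2.6}$$
$$\|\{\langle f,\psi\rangle\}\|_{\ell_q}\ll2^{\eta k}L^{(2/q-1)_+}M^{1/q-1/2}\|f\|_q.\tag{2.7}$$

**Proof.** The series $\sum_j2^{-j(1-\gamma)}\exp(C\log^2(j+2))$ converges. So Lemmas 2.3 and 2.4 and (1.5) give
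$$\sum_{Q\cap K\ne\emptyset}(\#Q)^{1-\gamma}\ll\sum_{P_i\cap K\ne\emptyset}w_i^{1-\gamma}\ll\int_{15K}w^{-\gamma}\ll N_K^{1-\gamma}.$$
Hence the layer involves $\ll L$ sets $Q$. For each of them $M\ll2^{-j(Q)}N_K$. So $j(Q)\le k+C$, and the depth is $\ll\log(k+2)$.

Lemma 2.1 now gives the upper estimate in (2.5). The lower one follows from $\|\psi\|_p\|\psi\|_{p'}\ge1$.

By Lemma 2.1 and the triangle inequality, the operator $c\mapsto\sum c_\psi\psi$ from $\ell_s$ to $L_s$, $1<s<\infty$, has norm
$$\ll(k+2)^{C(s)}L^{1-1/s}M^{1/2-1/s}.$$
For $s=2$ its norm is $1$. Apply the Riesz–Thorin theorem between $2$ and $s$. The resulting exponent of $L$ tends to $1-2/p$ as $s\to\infty$ if $p>2$, and to $0$ as $s\to1$ if $p<2$. This proves (2.6). The estimate (2.7) is its dual. ∎

## 3. The Upper Estimates for Anisotropic Classes

We first record the classical kernel, Jackson and Bernstein estimates in a form that is uniform in the frame. Fix an even smooth function $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a box $K$ put
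$$W_K(x):=\sum_{k\in\mathbf Z^d}\prod_{j=1}^d\chi(k\cdot v_j/n_j)\,e^{ik\cdot x}\in\mathcal T(2K).$$
Given $V$, $R$ and $y\ge1$, let $K[y]$ be the box with $n_j=y^{g(R)/R_j}$. Its volume is $2^dy/|V|$.

**Lemma 3.1.** *Let $g=g(R)$.*

(a) *$\|W_K\|_r\ll|K|^{1-1/r}$ for $1\le r\le\infty$.*

(b) *Every $f\in NH_q^R(V)$ is a sum $\sum_{l\ge0}f_l$ with $f_l\in\mathcal T(K[2^l])$ and $\|f_l\|_q\ll2^{-gl}$.*

(c) *If $f\in\mathcal T(K[y])$ and $\|f\|_q\le cy^{-g}$, then $f\in NH_q^R(V)$.*

**Proof.** Write $\chi(s)=\int\kappa(t)e^{its}dt$ with a Schwartz function $\kappa$, and let $\tau_h$ be translation by $h$. Convolution with $W_K$ is the product of the operators $\int\tau_{tv_j/n_j}\kappa(t)dt$. So $\|W_K\|_1\ll1$. Also $\|W_K\|_\infty\ll|K|$, and (a) follows.

The operators $J_j:=I-\int(I-\tau_{2tv_j/n_j})^{l_j}\kappa(t)dt$ are uniformly bounded multipliers. The operator $J_j$ removes the frequencies with $|k\cdot v_j|>n_j$, and $\|f-J_jf\|_q\ll n_j^{-R_j}$ on the class. Thus $J_1\cdots J_df\in\mathcal T(K[y])$ approximates $f$ with error $\ll y^{-g}$. Taking $y=2^l$ and telescoping gives (b).

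For $f\in\mathcal T(K)$ we have $f=\int\tau_{tv_j/n_j}f\,\kappa(t)dt$. Differentiating $\kappa$ gives $\|\partial_{v_j}^{l_j}f\|_q\ll n_j^{l_j}\|f\|_q$. Hence
$$\|\Delta_{tv_j}^{l_j}f\|_q\ll\min(1,n_j|t|)^{l_j}\|f\|_q\le(n_j|t|)^{R_j}\|f\|_q,$$
which proves (c). ∎

The next proof follows the thresholding scheme of [11, S.2], with Lemma 2.5 replacing the Littlewood–Paley inequality.

**Theorem 3.1.** *If $\gamma(\Omega)=1$, then $\Psi$ has property* (G).

**Proof.** The classes grow when $q$ decreases. So we may assume that $q<p$ and $g:=g(R)>1/q-1/p$. Define $\tau$ by $1/\tau=g+1/p$. Then $\tau<q$.

Let $f\in|V|^gNH_q^R(V)$. We must show that the greedy error is $\ll m^{-g}$. Put $K_l:=K[2^l]$ and $N_l:=N_{K_l}$. Then $N_{l+1}=2N_l$, and $f=\sum f_l$ with $\|f_l\|_q\ll N_l^{-g}$.

Let $\Lambda_{l,k}$ consist of the elements of $\Psi_k(K_l)$ whose set $Q$ meets no earlier box $K_{l'}$. These sets partition $\Psi$. On $\Lambda_{l,k}$ the coefficients of $f$ are those of $\sum_{l'\ge l}f_{l'}$.

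Put $a_\psi:=|\langle f,\psi\rangle|\,\|\psi\|_p$ and $M:=2^{-k}N_l$. We may use Lemma 2.5 with $\gamma$ arbitrarily close to $1$. So for every $\eta>0$,
$$\#\Lambda_{l,k}\ll2^{\eta k}M,\qquad\|a\|_{\ell_q(\Lambda_{l,k})}\ll2^{(\eta-g)k}M^{1/q-1/\tau},\tag{3.1}$$
$$\|\pi_Af\|_p\ll2^{\eta k}\|a\|_{\ell_p(A)},\qquad A\subset\Lambda_{l,k}.\tag{3.2}$$
For $s=\tau/2$ and $s=q$, the Hölder inequality and (3.1) with small $\eta$ give
$$\|a\|_{\ell_s(\Lambda_{l,k})}\ll2^{-gk/2}M^{1/s-1/\tau}.$$
Both values of $s$ are below $p$. Hence, for $h>0$ and $u:=Mh^\tau$,
$$\sum_{\psi\in\Lambda_{l,k}}\min(1,a_\psi/h)^p\ll2^{-g\tau k/4}h^{-\tau}\min(u^{1/2},u^{1-q/\tau}).\tag{3.3}$$

For fixed $k$, the number $u$ runs through a geometric progression with ratio $2$. Summing (3.3) over $l$ and $k$, we obtain $\#\{\psi:a_\psi\ge h\}\le C_1h^{-\tau}$.

Choose $h$ with $C_1h^{-\tau}=m$. Then $a_\psi<h$ on the set $A$ of elements not selected by $G_m^p$. By (3.3) and (3.2) with $\eta<g\tau/(4p)$,
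$$\sum_{l,k}\|\pi_{A\cap\Lambda_{l,k}}f\|_p\ll h^{1-\tau/p}\asymp m^{-g}.$$
The corresponding series converges in $L_p$ and has the same Fourier coefficients as $f-G_m^p(f,\Psi)$. This proves the theorem. ∎

For smaller values of the index we select terms in each layer separately.

**Lemma 3.2.** *Let $\mu\ge1$, $\gamma(\Omega)\ge1/(1+\mu)$, $1<q<\infty$, $2\le p<\infty$ and $b:=(1/q-1/p)_+$. For every $a>\mu b$, every box $K$, every $f\in\mathcal T(K)$ and every $m\ge0$,*
$$\sigma_m(f,\Psi)_p\ll\Big(\frac{N_K}{m+1}\Big)^a\|f\|_q.$$

**Proof.** Let $\|f\|_q=1$ and $X:=N_K/(m+1)$. If $X<1$, the error is zero. So let $X\ge1$. The case $q\ge p$ is then trivial, and we assume $q<p$.

Suppose first that $q\le2$. Take $0<\gamma<1/(1+\mu)$. Layer $k$ has $\ll2^{-\gamma k}N_K$ elements. Choose $k_0\ge1$ with $2^{\gamma k_0}\asymp X$ so that the layers $k\ge k_0$ together have at most $(m+1)/4$ elements, hence at most $m/2$. Keep all of them.

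In each remaining layer keep the $m':=[m/(2k_0)]$ largest coefficients. The discarded part of a sequence $c$ has $\ell_p$-norm at most $(m'+1)^{-b}\|c\|_{\ell_q}$. By (2.6) and (2.7), the error in layer $k$ is
$$\ll2^{2\eta k}\Big(\frac{k_0L^2M}{m+1}\Big)^b=2^{2\eta k}\big(k_02^{k(1-2\gamma)}X\big)^b.$$
Since $\gamma<1/2$, the sum over $k<k_0$ is $\ll k_0^2X^{2\eta/\gamma+b(1-\gamma)/\gamma}$. This is $\ll X^a$ if $\gamma$ is close to $1/(1+\mu)$ and $\eta$ is small.

Now let $2<q<p$. Put $t:=X^{\mu/q}$ and $f_1:=W_K*(f\mathbf 1_{|f|>t})\in\mathcal T(2K)$. Since $W_K*f=f$,
$$\|f_1\|_2\ll t^{1-q/2}=X^{\mu(1/q-1/2)},\qquad\|f-f_1\|_p\ll t^{1-q/p}=X^{\mu b}.$$
Apply the case $q=2$ to $f_1$, with the exponent $a+\mu(1/2-1/q)$. ∎

**Theorem 3.2.** *If $\mu\ge1$ and $\gamma(\Omega)\ge1/(1+\mu)$, then $\Psi$ has property $(\mathrm U_\mu)$.*

**Proof.** Let $g:=g(R)>\mu b$. Choose $\mu b<a_1<g<a_2$ and $\varepsilon>0$ with $a_1(1+\varepsilon)<g<a_2(1-\varepsilon)$. Write $f=\sum f_l$ as in Lemma 3.1(b). Put
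$$u_l:=\frac{2^l}{|V|m},\qquad m_l:=[cm\min(u_l,1/u_l)^\varepsilon],$$
where $c$ is so small that $\sum m_l\le m$. Use Lemma 3.2 with $a_1$ if $u_l\ge1$, and with $a_2$ otherwise. We get
$$\sum_l\sigma_{m_l}(f_l,\Psi)_p\ll(|V|m)^{-g}\Big(\sum_{u_l\ge1}u_l^{a_1(1+\varepsilon)-g}+\sum_{u_l<1}u_l^{a_2(1-\varepsilon)-g}\Big)\ll(|V|m)^{-g}.\qquad∎$$

## 4. The Lower Estimates for Orthonormal Bases

Let $\Phi\in\mathbf O$ be arbitrary. For finite $S\subset\mathbf Z^d$ put $Z_S:=\sum_{k\in S}z_ke^{ik\cdot x}$, where the $z_k$ are independent standard complex Gaussian variables. The coefficient $\langle Z_S,\varphi\rangle$ is Gaussian with variance $b_\varphi:=\|\Pi_S\varphi\|_2^2\le1$, and $\sum b_\varphi=\#S$.

We start with a Gaussian form of Kashin's incompressibility argument [5].

**Lemma 4.1.** *For $0<\delta\le1$ we have*
$$\sum_{b_\varphi\le\delta}b_\varphi\le\mathbf E\,\sigma_m(Z_S,\Phi)_2^2+(2m\delta\,\#S)^{1/2}.$$

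**Proof.** Apply the Cauchy inequality to those terms that are among the $m$ largest. This gives
$$\sum_{b_\varphi\le\delta}|\langle Z_S,\varphi\rangle|^2\le\sigma_m(Z_S,\Phi)_2^2+\Big(m\sum_{b_\varphi\le\delta}|\langle Z_S,\varphi\rangle|^4\Big)^{1/2}.$$
Take expectations and use $\mathbf E|\langle Z_S,\varphi\rangle|^4=2b_\varphi^2$. ∎

**Theorem 4.1.** *If $1<q<\infty$, $2\le p<\infty$ and $|V|m\ge1$, then*
$$\sigma_m(NH_q^R(V),\mathbf O)_p\gg(|V|m)^{-g(R)}.$$

**Proof.** Let $K=K[8|V|m]$ and $S=K\cap\mathbf Z^d$. Some translate of $K/2$ contains at least $|K/2|=8m$ integer points. Taking differences, we see that $\#S\ge8m$. Lemma 4.1 with $\delta=1$ gives $\mathbf E\sigma_m(Z_S,\Phi)_2^2\ge\#S/2$, while $\mathbf E\|Z_S\|_q^2\ll\#S$. So $\sigma_m(f,\Phi)_2\gg\|f\|_q$ for some nonzero $f\in\mathcal T(K)$. Apply Lemma 3.1(c). ∎

We turn to the converse statements. Assume that (1.3) holds with $p=2$ and one $q\in(1,2]$, uniformly for all frames and all $R$ near $(dg,\dots,dg)$, where $g>0$ is fixed.

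Given a box $K'$ and a large $\lambda$, put $y=\prod_j\lambda n_j$ and $R_j=g\log y/\log(\lambda n_j)$. Then $g(R)=g$ and $\lambda K'=K[y]$. Moreover $R\to(dg,\dots,dg)$ as $\lambda\to\infty$. By Lemma 3.1(c), for $\lambda\ge\lambda(K')$,
$$\sigma_m(f,\Phi)_2\ll(|\lambda K'|/m)^g\|f\|_q,\qquad f\in\mathcal T(\lambda K').\tag{4.1}$$
In the same way, property (G) implies, for each admissible triple $p,q,g$ and large $\lambda$,
$$\|f-G_m^p(f,\Phi)\|_p\ll(|\lambda K'|/m)^g\|f\|_q,\qquad f\in\mathcal T(\lambda K').\tag{4.2}$$

Fix a box $K_*$ and $k\ge0$, and put $X:=2^k$. In this section $L$ denotes the number of indices $i$ such that
$$P_i\cap K_*\ne\emptyset,\qquad 2^{-k-1}<|O_i|/|15K_*|\le2^{-k}.\tag{4.3}$$
Clearly $L\le2X$. By Lemma 2.4 these cells contribute $\ll L(|K_*|/X)^{1-\gamma}$ to $\int_{K_*}w^{-\gamma}$. Summing over $k$, we see that
$$L\ll X^\alpha\ \text{ for all }K_*,k\quad\Longrightarrow\quad\gamma(\Omega)\ge1-\alpha.\tag{4.4}$$

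To estimate $L$ we may assume $L\ge1$. For large $\lambda$ and $i$ as in (4.3), put
$$K:=15\lambda K_*,\qquad N:=|K|,\qquad M:=[N/X],\qquad S_i:=\lambda O_i\cap\mathbf Z^d.$$
The $L$ sets $S_i\subset K$ are disjoint, and $\#S_i\asymp M$. Each lies in a box of volume $\asymp M$ to which (4.1) applies. Below, $\lambda$ is sufficiently large in terms of $K_*$ and $k$. No constant depends on $K_*$, $k$ or $\lambda$.

We use the random polynomials
$$H_J:=\sum_{j=1}^J\epsilon_jW_K(\cdot-x_j),\qquad1\le J\le N,$$
with independent random signs $\epsilon_j$ and independent uniformly distributed points $x_j$. They satisfy
$$\|H_J\|_1\ll J,\qquad(\mathbf E\|H_J\|_r^2)^{1/2}\ll N(J/N)^{1/r},\quad1\le r<\infty.\tag{4.5}$$
Indeed, for $r\ge2$ Rosenthal's inequality and Lemma 3.1(a) give $\mathbf E|H_J(x)|^r\ll(JN)^{r/2}+JN^{r-1}$. For $r<2$ we interpolate between $L_1$ and $L_2$.

If $\|\varphi\|_2\le1$ and $u:=W_K*\varphi$, then $\langle H_J,\varphi\rangle=\sum_j\epsilon_j\overline{u(x_j)}$. Hence
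$$\mathbf E|\langle H_J,\varphi\rangle|^2=J\|u\|_2^2\le J,\qquad\mathbf E|\langle H_J,\varphi\rangle|^4\le3J^2+J\|u\|_\infty^2.\tag{4.6}$$
Here $\|u\|_\infty^2\ll N$ always, and $\|u\|_\infty^2\ll M$ if $\varphi\in\mathcal T(S_i)$.

**Lemma 4.2.** *There are a constant $\delta>0$ and a set $\Lambda\subset\Phi$ with $\#\Lambda\asymp LM$ such that each $\varphi\in\Lambda$ satisfies $\|\Pi_{S_i}\varphi\|_2^2>\delta$ for some $i$. For every $\Lambda'\subset\Lambda$ there is $f_0\in\mathcal T(2K)$ such that*
$$\|f_0\|_r\ll MX^{1-1/r},\qquad1\le r\le2,$$
*and $|\langle f_0,\varphi\rangle|\asymp M^{1/2}$ for $\gg\#\Lambda'$ elements $\varphi\in\Lambda'$.*

**Proof.** Since $q\le2$, (4.1) gives $\mathbf E\sigma_m(Z_{S_i},\Phi)_2^2\le\#S_i/4$ for some $m\asymp M$. By Lemma 4.1 with a small constant $\delta$, the elements with $\|\Pi_{S_i}\varphi\|_2^2>\delta$ carry at least half of the sum $\sum b_\varphi=\#S_i$. Their number is therefore $\asymp M$. An element $\varphi$ has this property for at most $1/\delta$ indices $i$. Let $\Lambda$ be the union of these families.

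For $\varphi\in\Lambda$ and a corresponding $i$, put $\zeta:=\langle H_M,\varphi\rangle$ and $\zeta':=\langle H_M,\Pi_{S_i}\varphi\rangle$. Then $\mathbf E\zeta\overline{\zeta'}=M\|\Pi_{S_i}\varphi\|_2^2>\delta M$. By (4.6), both second moments are at most $M$, and $\mathbf E|\zeta'|^4\ll M^2$. The Hölder inequality gives
$$\delta M\le\tfrac\delta2M+CM\,\mathbf P\big(|\zeta|>\tfrac\delta2M^{1/2}\big)^{1/4}.$$
So this probability is at least a constant $c>0$.

By (4.5), (4.6) and Chebyshev's inequality, with probability at least $c/2$ we have in addition $|\zeta|\le CM^{1/2}$ and $\|H_M\|_2\le CMX^{1/2}$. Averaging over $\varphi\in\Lambda'$ gives a realization $f_0$ with the required coefficients. The norm estimates follow by interpolation with $\|f_0\|_1\ll M$. ∎

**Theorem 4.2.** *Let $1<q<2$ and $g>0$. Suppose some $\Phi\in\mathbf O$ satisfies (1.3) with $p=2$, uniformly for all frames and all $R$ near $(dg,\dots,dg)$. Then*
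$$\gamma(\Omega)\ge\frac{1/q-1/2}{g+1/2}.$$
*In particular, property $(\mathrm U_\mu)$ implies $\gamma(\Omega)\ge1/(1+\mu)$.*

**Proof.** Take $f_0$ for $\Lambda'=\Lambda$. For a suitable $m\asymp LM$ it has at least $2m$ coefficients of size $\gg M^{1/2}$. By (4.1),
$$L^{1/2}M\ll\sigma_m(f_0,\Phi)_2\ll(X/L)^gMX^{1-1/q}.$$
Thus $L^{g+1/2}\ll X^{g+1-1/q}$, and (4.4) applies. For the last statement take $g=\mu/2$ and let $q\to1$. ∎

Theorems 3.2 and 4.2 prove (1.6).

Assume now that $\Phi$ has property (G). Then (4.1) holds with $q=2$, $g=1$, so Lemma 4.2 is available. Fix $1<p<2$. The greedy algorithm weighs the coefficients by the numbers $\|\varphi\|_p$, about which nothing has been assumed. We show first that many of these numbers are comparable up to a power of $X$.

Order $\Lambda$ by decreasing $\|\varphi\|_p$, and divide it into three consecutive parts $\Lambda_1,\Lambda_2,\Lambda_3$ of nearly equal size.

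**Lemma 4.3.** *For $\varphi,\varphi'\in\Lambda_2$ we have $\|\varphi\|_p\le(2X)^C\|\varphi'\|_p$.*

**Proof.** It suffices to estimate $\omega:=\min_{\Lambda_1}\|\varphi\|_p/\max_{\Lambda_3}\|\varphi\|_p$. Take $f_0$ for $\Lambda'=\Lambda_1$. For some $m\asymp LM$ it has $2m$ coefficients of size $\gg M^{1/2}$ on $\Lambda_1$. Also $\|f_0\|_2\ll N$.

Let $0<\theta<1$ and $H:=H_{[\theta N]}$. For each realization, one of the functions $h=H\pm\theta f_0$ has $m$ coefficients of size $\gg\theta M^{1/2}$ on $\Lambda_1$. So every $\varphi\in\Lambda_3$ selected by $G_m^p(h,\Phi)$ satisfies $|\langle h,\varphi\rangle|\gg\theta M^{1/2}\omega$. The number of such elements is $\ll\|h\|_2^2/(\theta^2M\omega^2)$.

Let $A$ be the set of all unselected elements. By the Cauchy inequality,
$$\sum_{\Lambda_3}|\langle H,\varphi\rangle|^2\le\|\pi_AH\|_2^2+\frac{C\|h\|_2}{\theta M^{1/2}\omega}\Big(\sum_{\Lambda_3}|\langle H,\varphi\rangle|^4\Big)^{1/2}.\tag{4.7}$$
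Fix $q\in(1,p)$. Pair $\pi_Ah=h-G_m^p(h,\Phi)$ with $H$, and use (4.2) with $g=1$. This gives
$$\|\pi_AH\|_2^2\ll X\|h\|_q\|H\|_{p'}+\theta N\|H\|_2.$$

Now take expectations, noting that $\|h\|_r\le\|H\|_r+C\theta N$ for $r\le2$. By (4.6), the left side of (4.7) has mean $\gg\theta N^2/X$, and the sum of fourth powers has mean $\ll N^3$. Using (4.5) and dividing by $N^2$, we obtain
$$\frac\theta X\ll X\theta^{1+1/q-1/p}+\theta^{3/2}+\frac{X^{1/2}}{\theta\omega}.$$
Take $\theta=(2X)^{-C}$ with $C$ so large that the first two terms on the right are absorbed. Then $\omega\ll X^{3/2}\theta^{-2}$. ∎

**Theorem 4.3.** *If some $\Phi\in\mathbf O$ has property* (G)*, then $\gamma(\Omega)=1$.*

**Proof.** We place many coefficients just above a threshold and show that thresholding amplifies a small random perturbation.

Take $f_0$ for $\Lambda'=\Lambda_2$. Put $c_\varphi:=\langle f_0,\varphi\rangle$ and $\varepsilon:=L^{-1/4}/2$. By Lemmas 4.2 and 4.3, $\gg LM$ elements have $|c_\varphi|\asymp M^{1/2}$, and their values $|c_\varphi|\|\varphi\|_p$ differ by factors of at most $(2X)^C$. Hence there are $t>0$ and a set $A$ of these elements with
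$$t\le|c_\varphi|\,\|\varphi\|_p\le(1+\varepsilon)t\quad(\varphi\in A),\qquad\#A\gg\frac{\varepsilon LM}{k+1}.\tag{4.8}$$

Let $S:=\bigcup S_i$, $n:=\#S\asymp LM$, $Z:=Z_S$ and $\zeta_\varphi:=\langle Z,\varphi\rangle$. The variance $b_\varphi$ of $\zeta_\varphi$ exceeds $\delta$ on $A$. Put
$$\kappa:=\varepsilon M^{1/2},\qquad h:=f_0+\kappa Z,\qquad Y:=\sum_\varphi T_\varphi(c_\varphi+\kappa\zeta_\varphi)\varphi,$$
where $T_\varphi(z)=z$ if $|z|\|\varphi\|_p>t$, and $T_\varphi(z)=0$ otherwise. Then $Y=G_m^p(h,\Phi)$ with a random $m$.

*The upper estimate for $Y$.* An element $\varphi\in A$ is retained if $\operatorname{Re}\zeta_\varphi\bar c_\varphi>0$. Therefore
$$m\ge\sum_{\varphi\in A}\min\big(1,(\operatorname{Re}\zeta_\varphi\bar c_\varphi/|c_\varphi|)_+\big).$$
The sum has mean $\gg\#A$. As a function of $Z\in L_2$ it has Lipschitz constant at most $(\#A)^{1/2}$. By the Gaussian Poincaré inequality its variance is $\ll\#A$. So $m\gg\#A\gg N/X^2$ outside an event whose probability tends to zero as $\lambda\to\infty$.

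Outside that event, (4.2) with $q=p$ and any fixed $g>0$ gives $\|Y\|_p\ll X^{2g}\|h\|_p$. On that event we use $\|Y\|_p\le\|h\|_2$ and $\mathbf E\|h\|_2^2\ll M^2X$. Since $p<2$, its contribution to $\mathbf E\|Y\|_p^p$ is $o(M^p)$. Thus, for large $\lambda$,
$$(\mathbf E\|Y\|_p^p)^{1/p}\ll X^{2g}M(X^{1/p'}+\varepsilon L^{1/2}).\tag{4.9}$$

*The lower estimate for $Y$.* We test $Y$ against $U:=\Pi_S\pi_AZ$. The variable $U(x)$ is Gaussian. Its variance is at most $n$, because point evaluation on $\mathcal T(S)$ has norm $n^{1/2}$. Also $\mathbf E\|U\|_2^2\le\#A$. Consequently
$$\mathbf E\|U\|_{p'}^{p'}\ll n^{p'/2-1}\#A.\tag{4.10}$$

The covariance of $\langle U,\varphi\rangle$ and $\zeta_\varphi$ equals $\|\pi_A\Pi_S\varphi\|_2^2$. Conditioning on $\zeta_\varphi$ in each term of Parseval's identity, we find
$$\mathbf E\langle Y,U\rangle=\sum_{b_\varphi>0}\frac{\|\pi_A\Pi_S\varphi\|_2^2}{b_\varphi}\,\mathbf E\big[T_\varphi(c_\varphi+\kappa\zeta_\varphi)\bar\zeta_\varphi\big].\tag{4.11}$$
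By symmetry, the real part of the last expectation equals
$$\tfrac12\mathbf E\operatorname{Re}\big[(T_\varphi(c_\varphi+\kappa\zeta_\varphi)-T_\varphi(c_\varphi-\kappa\zeta_\varphi))\bar\zeta_\varphi\big].\tag{4.12}$$
The integrand is nonnegative, since $\operatorname{Re}[(T_\varphi(z)-T_\varphi(z'))\overline{(z-z')}]\ge0$ for all $z,z'$.

Let $\varphi\in A$. After a rotation we may assume $c_\varphi>0$. The event $|\kappa\zeta_\varphi-2\varepsilon c_\varphi|\le\varepsilon c_\varphi$ has probability $\gg1$, because $c_\varphi\asymp M^{1/2}$ and $b_\varphi\asymp1$. On this event, by (4.8), $c_\varphi+\kappa\zeta_\varphi$ is retained and $c_\varphi-\kappa\zeta_\varphi$ is not. The integrand in (4.12) is then at least $c_\varphi\operatorname{Re}\zeta_\varphi\gg M^{1/2}$.

For $\varphi\in A$ we also have $\|\pi_A\Pi_S\varphi\|_2\ge\langle\Pi_S\varphi,\varphi\rangle=b_\varphi>\delta$. So (4.11) gives $\operatorname{Re}\mathbf E\langle Y,U\rangle\gg M^{1/2}\#A$. By the Hölder inequality, (4.10) and (4.8),
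$$(\mathbf E\|Y\|_p^p)^{1/p}\gg(Mn)^{1/2}\Big(\frac{\#A}n\Big)^{1/p}\gg ML^{1/2}\Big(\frac\varepsilon{k+1}\Big)^{1/p}.\tag{4.13}$$

*Conclusion.* Either $L\le X^{4/p'}$, or $X^{1/p'}<2\varepsilon L^{1/2}$. In the second case (4.9) and (4.13) give $\varepsilon^{-1/p'}\ll(k+1)X^{2g}$, that is,
$$L\ll\big((k+1)X^{2g}\big)^{4p'}.$$
Given $0<\alpha<1$, choose first $p$ with $4/p'<\alpha$, and then $g$ with $8gp'<\alpha$. In both cases $L\ll X^\alpha$. By (4.4), $\gamma(\Omega)=1$. ∎

Theorems 3.1 and 4.3 prove (1.7).

## 5. The Index of a Set of Directions

For a frame $V$ and positive numbers $n_j$, let $T$ be the linear map with $Tv_j=n_je_j$. Put $\Omega_T:=\{\pm Tv/|Tv|:v\in\Omega\}$. Let $s(\Omega)$ be the infimum of those $s>0$ for which every $\Omega_T$ can be covered by $C_s\varepsilon^{-s}$ balls of radius $\varepsilon$, for all $0<\varepsilon<1$, with $C_s$ independent of $T$.

**Theorem 5.1.** *We have*
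$$1-d\,s(\Omega)\le\gamma(\Omega)\le\frac1{1+s(\Omega)}.$$
*In particular, a basis with property* (G) *exists if and only if $s(\Omega)=0$. This holds for every finite $\Omega$.*

**Proof.** Let $I:=[-1,1]^d$. For linearly independent vectors $u_1,\dots,u_d$ and $0<\gamma<1$ we have
$$\int_I\Big(|\det(u_j)|^{-1}\prod_j|y\cdot u_j|\Big)^{-\gamma}dy\le C(\gamma,d).\tag{5.1}$$
To see this, substitute $z_j=y\cdot u_j$. Write the matrix of the substitution as a lower triangular matrix $A$ times an orthogonal one. Then $z\in\sqrt dAI$. Integrate $\prod|z_j|^{-\gamma}$ successively in $z_d,\dots,z_1$. Each integration is over an interval of length $2\sqrt d|A_{jj}|$ and gives a factor $\ll|A_{jj}|^{1-\gamma}$. This proves (5.1).

Let $K$ be a box and $T$ the corresponding map. The substitution $\xi=T^*y$ takes $I$ onto $K$, and $w(\xi)\ge2^{-d}|K|w_0(y)$. Here $w_0(y)$ is the infimum of the bracket in (5.1) over $u_j\in\Omega_T$.

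Take $s>s(\Omega)$ and an $\varepsilon$-net $\Omega'\subset\Omega_T$ that contains $e_1,\dots,e_d$ and has $n\ll\varepsilon^{-s}$ points. Define $w_0'$ as $w_0$, using $\Omega'$. Outside a set of $y$ of measure $\ll n\varepsilon$, we have $|y\cdot u|\ge4\sqrt d\,\varepsilon$ for all $u\in\Omega'$. For such $y\in I$,
$$\{z:|z\cdot u|\le|y\cdot u|,\ u\in\Omega'\}\subset\{z:|z\cdot u|\le2|y\cdot u|,\ u\in\Omega_T\},$$
since the first set lies in $I$. As in (2.4), the volumes of these sets are comparable to $w_0'(y)$ and $w_0(y)$. So $w_0'(y)\ll w_0(y)$.

Applying (5.1) to the at most $n^d$ frames from $\Omega'$, we get
$$|\{y\in I:w_0(y)<\varepsilon\}|\ll n\varepsilon+n^d\varepsilon^\gamma\ll\varepsilon^{\gamma-ds}$$
for every $\gamma<1$. This proves the first inequality.

Conversely, let $0<\gamma<\gamma(\Omega)$, and let $u_1,\dots,u_n\in\Omega_T$ satisfy $|u_i\pm u_j|\ge\varepsilon$ for $i\ne j$. The slabs $\{y\in I:|y\cdot u_i|\le\delta\}$ have measure $\asymp\delta$, and their pairwise intersections have measure $\ll\delta^2/\varepsilon$. For $\delta=c\varepsilon/n$ their union has measure $\gg n\delta$.

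Multiply $T$ by a scalar so that $|Tv|\ge1/\delta$ on $\Omega$. For $y$ in the $i$th slab,
$$E(T^*y)\subset T^*\{z\in2I:|z\cdot u_i|\le2\delta\}.$$
So $w(T^*y)\ll\delta|K|$ by (2.4). Now (1.5) gives $n\delta\ll\delta^\gamma$, that is, $n\ll\varepsilon^{-(1-\gamma)/\gamma}$. This proves the second inequality. ∎

We finish with three examples. The first is the lacunary set familiar from Carbery's work on directional maximal functions [3].

**Proposition 5.1.** *Let $\Gamma:=\{0\}\cup\{\pm2^k:k\in\mathbf Z\}$ and $\Omega:=\{x/|x|:x\in\Gamma^d,\ x\ne0\}$. Then $\gamma(\Omega)=1$.*

**Proof.** We claim that for any reals $a,t_1,\dots,t_r$, the sums $a+\sum x_jt_j$, $x_j\in\Gamma$, which lie in $[-1,1]$ can be covered by $C_r\log^r(2/\varepsilon)$ intervals of length $\varepsilon$. We use induction on $r$. The case $r=0$ is trivial.

The claim is clear for sums whose $r+1$ terms all have modulus at most $2$. In any other sum, the moduli of the two largest terms differ by a factor of at most $2r$. Then some $x_j$, or some quotient $x_i/x_j$, takes one of boundedly many values determined by $a,t_1,\dots,t_r$. Fixing that value merges two terms and reduces $r$ by one. This proves the claim.

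Given $T$, multiply $x$ by a power of two so that $1/2<|Tx|\le1$, and apply the claim to each coordinate of $Tx$. It follows that $s(\Omega)=0$. ∎

Recall that the Assouad dimension $\dim_A\Omega$ is the infimum of those $s$ for which the part of $\Omega$ in any ball of radius $r$ can be covered by $C_s\varepsilon^{-s}$ balls of radius $\varepsilon r$. In space this dimension does not determine the index.

**Proposition 5.2.** *Let $\{u_n\}_{n\ge1}$ be dense in $S^1$. Let $\Omega\subset S^2$ consist of $e_1,e_2,e_3$ and the normalized vectors $v_n\parallel(2^{-n}u_n,1)$. Then $\dim_A\Omega=0$ and $\gamma(\Omega)=0$.*

**Proof.** The first statement follows from $|v_n-e_3|\asymp2^{-n}$. Let $K=[-\lambda,\lambda]^2\times[-1,1]$ and $\xi=(\lambda y,\xi_3)\in K$. One of the systems $(v_n,e_1,e_3)$, $(v_n,e_2,e_3)$ has $|V|\asymp2^{-n}$. Hence
$$w(\xi)/|K|\ll2^n/\lambda+|y\cdot u_n|\quad\text{for every }n.$$
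So $w(\xi)/|K|\to0$ as $\lambda\to\infty$, for each $(y,\xi_3)$. By Fatou's lemma, (1.5) fails for every $\gamma>0$. ∎

In the plane, (1.5) reduces to Aikawa's integral condition, whose relation to the Assouad dimension is known [6].

**Proposition 5.3.** *If $d=2$, then $\gamma(\Omega)=1-\dim_A\Omega$.*

**Proof.** Let $\Theta$ be $\Omega\cup(-\Omega)$ rotated by a right angle, and let $D(u):=\operatorname{dist}(u,\Theta)$. For $u\in S^1$ and $r>0$,
$$w(ru)\asymp(1+r)(1+rD(u)).$$
The lower estimate follows from $|V||\xi|\le|\xi\cdot v_1|+|\xi\cdot v_2|$. For the upper one, take $v_1$ minimizing $|u\cdot v|$, and $v_2$ with $|V|\gg1$.

We show that for $0<\gamma<1$ the condition (1.5) is equivalent to
$$\int_JD(u)^{-\gamma}du\ll|J|^{1-\gamma}\quad\text{for all arcs }J\text{ centered on }\Theta.\tag{5.2}$$
A box with $n_1\le n_2$ lies in $\{|\xi\cdot v_1|\le n_1,\ |\xi|\le\rho\}$, where $\rho=2n_2/|V|$. In polar coordinates, (5.2) gives
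$$\int_Kw^{-\gamma}\ll\int_0^\rho r^{1-2\gamma}(n_1/r)^{1-\gamma}dr\ll(n_1\rho)^{1-\gamma}\asymp|K|^{1-\gamma}.$$
Conversely, take $v_1$ orthogonal to the center of $J$, take $v_2$ with $|V|\gg1$, and put $n_1=\lambda|J|$, $n_2=\lambda$. Restricting (1.5) to $\lambda/2\le|\xi|\le\lambda$ gives $\int_J(\lambda^{-1}+D)^{-\gamma}\ll|J|^{1-\gamma}$. Let $\lambda\to\infty$.

Finally, (5.2) implies $|\{u\in J:D(u)<\varepsilon|J|\}|\ll\varepsilon^\gamma|J|$, and this estimate implies (5.2) for every smaller exponent. The estimate is equivalent to covering the sets $\Theta\cap J$ by $\ll\varepsilon^{\gamma-1}$ arcs of length $\varepsilon|J|$. ∎

Thus the index takes every value in $[0,1]$. In particular, a self-similar Cantor set of planar directions with dimension in $(0,1/2]$ admits a basis with property $(\mathrm U_1)$, but no orthonormal basis with property (G).
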